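# Super-polynomial particle rates for Stein variational gradient descent and their application to the generalization of finite ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian prediction averages the likelihood over the posterior. Particle variational inference replaces this average by one over $N$ models that repel each other. For its standard instance, Stein variational gradient descent (SVGD), the best general guarantee is a kernel Stein discrepancy (KSD) of order $N^{-1/2}$. Independent draws achieve the same rate, so this guarantee shows no benefit from repulsion. We prove that deterministic SVGD can be more accurate than every power of $N$. We consider any analytic posterior on the $d$-dimensional torus and a class of kernels that contains a density-weighted scalar kernel and a curl-free kernel. With random initialization and a constant step size, the infinite-particle bound $O(1/T)$ on the average squared KSD holds *with no finite-particle term* for up to $\exp(c(\ln N)^{1+1/d})$ iterations. Hence $\varepsilon^{-o(1)}$ particles suffice for accuracy $\varepsilon$. The generalization error of the resulting ensemble differs from that of exact Bayesian model averaging by at most $\exp(-c(\ln N)^{1+1/d})$, whereas independent posterior draws lose order $1/N$.

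## 1 Introduction

Bayesian model averaging (BMA) predicts with the posterior mean of the likelihood. In practice this mean is replaced by an average over a finite ensemble. Each member must be stored and evaluated at every test point, so the required ensemble size is a basic cost of Bayesian prediction.

Particle variational inference (PVI) trains the members jointly under a repulsion force. Its prototype is Stein variational gradient descent (SVGD) [19]. The hope is that members which avoid each other represent the posterior more efficiently than independent ones, and experiments support this hope [25].

Futami et al. [11] asked why PVI generalizes well at a finite ensemble size. Following Masegosa [21], they related diversity to the gap in Jensen's inequality and recovered several repulsion forces from a PAC-Bayesian bound. They left SVGD open. Their analysis also does not say how much of the posterior's Jensen gap $N$ particles can retain.

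Convergence theory has not answered this question either. The first finite-particle rate for SVGD was $(\ln\ln N)^{-1/2}$ in kernel Stein discrepancy (KSD) [23]. It was then improved to $N^{-1/2}$ [2], a rate that was suggested to be optimal because it matches independent sampling.

We show that for a natural class of kernels SVGD has no polynomial barrier at all. We add no noise, invert no Gram matrix, and assume neither log-concavity nor an initialization near the posterior. The contributions are as follows.

1. We prove that $N$-particle SVGD obeys the infinite-particle convergence bound for a number of iterations that is super-polynomial in $N$ (Theorem 1).

2. We introduce a method that does not compare the particles with their mean-field limit. We show that the transport map built by SVGD stays in a class of small metric entropy, although the number of iterations far exceeds $N$ (Theorems 2–4).

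3. We prove that the SVGD ensemble reproduces the Jensen gap and the generalization error of BMA up to a super-polynomially small error. This gives PAC-Bayesian bounds for SVGD and separates it from independent ensembles (Theorem 5).

## 2 Background

This section fixes the algorithm, the kernels and the notion of generalization.

### 2.1 Particle variational inference

Let $\mathcal D=(x_1,\dots,x_D)$ be an i.i.d. sample from $\nu$. For a model $p(x|\theta)$ and a prior $\pi$, write the posterior as $q\propto e^{-U}$.

The parameter space is the torus $\Theta=(\mathbb R/2\pi\mathbb Z)^d$. Densities and volumes $|E|$ refer to its uniform probability measure. This setting covers analytic models with bounded weights $w\in[-R,R]^d$, such as tanh networks, through the substitution $w_j=R\cos\theta_j$. A uniform prior on $\theta$ is then the arcsine prior on $w$.

Let $\rho_t=\frac1N\sum_i\delta_{\theta_i^t}$. SVGD with a scalar or matrix-valued kernel $K$ [19, 24] is the iteration

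$$
\theta_i^{t+1}=\theta_i^t+\eta\,\phi_{\rho_t}(\theta_i^t),\qquad
\phi_\rho(\theta)=\mathbb E_{\theta'\sim\rho}\big[-K(\theta,\theta')\nabla U(\theta')+\operatorname{div}_{\theta'}K(\theta,\theta')\big].\tag{1}
$$

Here the divergence acts on rows, and a scalar kernel is identified with $KI$. With the Stein operator $\mathcal T\phi=\operatorname{div}\phi-\nabla U\cdot\phi$, the discrepancy is

$$
\mathrm{KSD}(\rho)^2=\mathbb E_\rho[\mathcal T\phi_\rho].\tag{2}
$$

It can be computed from the particles.

For infinitely many particles, the average of $\mathrm{KSD}^2$ over $T$ iterations is $O(1/T)$ [16]. For $N$ particles in continuous time, Banerjee et al. [2] proved

$$
\frac1T\int_0^T\mathbb E\,\mathrm{KSD}(\rho_t)^2\,dt\le \frac CT+\frac CN .\tag{3}
$$

Our goal is to remove the second term.

### 2.2 Kernels of gradient type

For $\omega\in\mathbb Z^d$, let $e_\omega(\theta)=e^{i\omega\cdot\theta}$ and let $|\omega|$ be the $\ell^1$ norm. The Euclidean norm is $\|\cdot\|$. We say that $K$ is of *gradient type* if there are a function $a>0$ and numbers $\lambda_\omega=\lambda_{-\omega}>0$ such that

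$$
\phi_\rho=a\nabla f_\rho,\qquad f_\rho=\sum_{\omega\ne0}\lambda_\omega m_\omega(\rho)e_\omega,\qquad m_\omega(\rho)=\mathbb E_\rho[\mathcal T(a\nabla e_{-\omega})].\tag{4}
$$

In this case Eq. (2) becomes

$$
\mathrm{KSD}(\rho)^2=\sum_{\omega\neq0}\lambda_\omega|m_\omega(\rho)|^2.\tag{5}
$$

Table 1 gives two examples, which are verified in Appendix A.2. Both use the Poisson kernel with bandwidth $h>0$,

$$
k(\theta)=\prod_{j=1}^d\frac{1-e^{-4h}}{1-2e^{-2h}\cos\theta_j+e^{-4h}}=\sum_\omega e^{-2h|\omega|}e_\omega(\theta).
$$

Table 1: Two kernels of gradient type. Neither requires the normalizing constant of $q$.

| Kernel | $K(\theta,\theta')$ | $a$ | $\lambda_\omega$ |
|---|---|---|---|
| Density-weighted scalar | $e^{U(\theta)}k(\theta-\theta')e^{U(\theta')}$ | $e^U$ | $e^{-2h\lvert\omega\rvert}/\lVert\omega\rVert^2$ |
| Curl-free | $-\nabla^2k(\theta-\theta')$ | $1$ | $e^{-2h\lvert\omega\rvert}$ |

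Density-weighted kernels were studied in [9, 13]. For the first kernel the score terms cancel, and the update is a pure repulsion whose strength is set by the losses of the two particles:

$$
\theta_i^{t+1}=\theta_i^t-\frac\eta N\sum_{j=1}^Ne^{U(\theta_i^t)+U(\theta_j^t)}\,\nabla k(\theta_i^t-\theta_j^t).\tag{6}
$$

### 2.3 PAC-Bayesian theory

The generalization error and the Jensen gap of a distribution $\rho$ are

$$
\mathrm{CE}(\rho)=\mathbb E_{\nu}[-\ln\mathbb E_\rho\, p(x|\theta)],\qquad
\mathrm{Gap}(\rho,x)=\ln\mathbb E_\rho\, p(x|\theta)-\mathbb E_\rho\ln p(x|\theta).\tag{7}
$$

First-order PAC-Bayesian bounds on $\mathrm{CE}$ discard the gap [12]. Second-order bounds retain part of it through the variance of the likelihood [21] or of the loss [11].

All these bounds contain $\mathrm{KL}(\rho,\pi)$, which is infinite for a finite ensemble and a continuous prior. The works [11, 21] therefore discretize the prior at machine precision. We will instead transfer bounds from $q$ to the ensemble.

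## 3 Method

We first state the convergence theorem, then the three results behind it, and finally its consequence for generalization.

### 3.1 A convergence bound without a finite-particle term

Write $S_s=\{z\in\mathbb C^d:\|\operatorname{Im}z\|_\infty\le s\}$.

**Assumption 1.** *The kernel is of gradient type. For some $s_0,h>0$ and $B\ge1$, the functions $U$ and $\ln a$ extend holomorphically to $S_{s_0}$ with modulus at most $B$, and*

$$B^{-1}|\omega|^{-B}\le\lambda_\omega e^{2h|\omega|}\le B|\omega|^B .$$

**Assumption 2.** *The initial particles have a joint density bounded by $G^N$.*

Independent draws from any density bounded by $G$ satisfy Assumption 2. Put

$$H=\max_\Theta U-\min_\Theta U+\ln G+5.$$

The letters $C,c$ denote positive constants that depend only on $d,s_0,h,B,G,\eta$. They may change from line to line.

**Theorem 1.** *Under Assumptions 1 and 2, there is $\eta_0=\eta_0(d,s_0,h,B)>0$ with the following property. For every $\eta\in(0,\eta_0]$ there are constants $c_0\in(0,1]$ and $N_0$ such that, for $N\ge N_0$, with probability at least $1-e^{-N}$ over the initialization,*

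$$
\sum_{t=0}^{T_N-1}\mathrm{KSD}(\rho_t)^2\le\frac{2H}{\eta},\qquad T_N:=\big\lfloor\exp\big(c_0(\ln N)^{1+1/d}\big)\big\rfloor .\tag{8}
$$

*Proof sketch:* All particles are moved by a common diffeomorphism $\Psi_t$, and each step raises the average log-Jacobian at the particles by about $\eta\,\mathrm{KSD}^2$, up to a telescoping term. A fixed diffeomorphism cannot strongly expand volume at most of $N$ random points. Although $\Psi_t$ depends on the points, we show that it belongs to a class small enough for a union bound. The full proof is in Appendix B.4. □

**Corollary 1.** *For small $\varepsilon>0$, let $N\ge\exp\big(C(\ln\frac1\varepsilon)^{d/(d+1)}\big)$. With probability at least $1-e^{-N}$, one of the first $\lceil 2H/(\eta\varepsilon^2)\rceil$ iterates has $\mathrm{KSD}\le\varepsilon$.*

**Remark 1.** *Eq. (3) requires order $\varepsilon^{-2}$ particles. Corollary 1 requires $\varepsilon^{-o(1)}$ particles and $\varepsilon^{-2-o(1)}$ kernel evaluations in total. Moreover, all but $2H/(\eta\varepsilon^2)$ of the first $T_N$ iterates have $\mathrm{KSD}\le\varepsilon$.*

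Some condition on the initialization is necessary, since particles that coincide never separate. A finite horizon is also necessary, as the next result shows.

**Proposition 1.** *Under Assumption 1 and for large $N$, every probability measure $\rho$ on at most $N$ points has $\mathrm{KSD}(\rho)\ge\exp(-CN^{1/d})$.*

See Appendix B.5 for the proof.

### 3.2 Diversity of the particles and complexity of the transport map

Set $\sigma=1/\ln T_N$. Let $\mathcal A$ be the class of maps $z\mapsto z+v(z)$ such that

- $v$ is periodic and real on $\mathbb R^d$;
- $v$ is holomorphic on $S_\sigma$, with $\|v\|\le1$ there;
- $\|Dv\|\le\frac12$ on $\mathbb R^d$.

Each such map is a diffeomorphism of $\Theta$. For a finite nonempty set $Z\subset\Theta$, let $Z^+=Z+[-\delta_N,\delta_N]^d$, where $\delta_N=14N^{-1/d}$.

**Theorem 2.** *Let $M=\lfloor N^{1/(d+3)}\rfloor$. Under Assumption 2 and for large $N$, the following holds with probability at least $1-e^{-N}$. For every composition $\Psi$ of at most $M$ maps in $\mathcal A$ and every finite nonempty $Z$,*

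$$
\frac1N\sum_{i=1}^N\ln\det D\Psi(\theta_i^0)+\frac{\#\{i:\Psi(\theta_i^0)\in Z\}}{N}\ln\frac1{|Z^+|}\le\ln G+5.\tag{9}
$$

The proof is in Appendix B.1. The second term suggests a notion of diversity. We call an ensemble $\rho$ *spread* if

$$\rho(Z)\ln(1/|Z^+|)\le H\quad\text{for every finite nonempty }Z.$$

A spread ensemble with small KSD cannot concentrate near the zeros of a trigonometric polynomial. Below, a *polynomial of degree $n$* is a real trigonometric polynomial with frequencies $|\omega|\le n$.

**Theorem 3.** *Under Assumption 1 there are constants $n_0,c_1,C_1$ with the following property. Let $n\ge n_0$ and $L:=n^{d/(d+1)}\le c_1\ln N$. If the ensemble $\rho$ is spread and $\mathrm{KSD}(\rho)\le e^{-hn/2}$, then every polynomial $P$ of degree $n$ satisfies*

$$
\mathbb E_\rho P^2\ge e^{-C_1L}\|P\|_\infty^2 .\tag{10}
$$

*Proof sketch:* Near its maximum, $P$ vanishes only to bounded order on most cubes of side $1/n$. Small KSD places enough particles in these cubes. The spread condition keeps many of them away from the zeros. The full proof is in Appendix B.2. □

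**Remark 2.** *It is essential that $L=o(n)$. A loss of $e^{Cn}$ in Eq. (10) would give only a polynomial horizon in Theorem 1.*

For an interval $J$ of iteration indices, define

$$
W(J)=\sum_{t\in J}\mathrm{KSD}(\rho_t)^2,\qquad \Phi_J=\eta\sum_{t\in J}\phi_{\rho_t},\qquad \|\Phi\|_\sigma=\sup_{S_{2\sigma}}\big(\|\Phi\|+\|D\Phi\|\big).
$$

The Cauchy–Schwarz inequality gives $\|\Phi_J\|_\sigma\le C\sqrt{\#J}\sqrt{W(J)}$. The next theorem replaces $\sqrt{\#J}$ by $T_N^{o(1)}$.

**Theorem 4.** *Let Assumption 1 hold and let $\eta\le\eta_0$. There is a constant $C_2\ge1$, independent of $c_0$, such that the following holds for small $c_0$ and large $N$. Put $\Gamma=\exp\big(C_2(\ln T_N)^{d/(d+1)}\big)$. Let $J\subset\{0,\dots,T_N-1\}$ be an interval such that $W(J)\le\Gamma^{-4}$ and $\rho_t$ is spread for every $t\in J$. Then*

$$
\|\Phi_J\|_\sigma\le\Gamma\sqrt{W(J)},\tag{11}
$$

*and the composition of the SVGD steps in $J$ belongs to $\mathcal A$.*

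*Proof sketch:* The kernel damps the high frequencies of $\Phi_J$. If its low frequencies were large, Theorem 3 would show that they change some Stein moment of the ensemble by a large amount. This is impossible between two iterates with small KSD. The full proof is in Appendix B.3. □

### 3.3 Generalization of the SVGD ensemble

**Assumption 3.** *The functions $\ln\pi$ and $\ln p(x|\cdot)-\ln p(x|0)$, for all $x$, extend holomorphically to $S_{s_0}$ with modulus at most $B_1$. Moreover, $\ln p(x|0)$ is $\nu$-integrable.*

Normalize $U(0)=0$. Then both kernels in Table 1 satisfy Assumption 1 with $B=\max\{2,(D+2)B_1\}$, for every dataset of size $D$. Let $\hat\rho$ be an iterate with the smallest KSD among the first $T_N$.

**Theorem 5.** *Let Assumptions 2 and 3 hold, with the initialization independent of $\mathcal D$. Run SVGD with either kernel in Table 1 and $\eta\le\eta_0$. There is $c>0$ such that the following holds for large $N$, with $\varepsilon_N=\exp(-c(\ln N)^{1+1/d})$. For every $\mathcal D$, with probability at least $1-e^{-N}$,*

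$$
|\mathrm{CE}(\hat\rho)-\mathrm{CE}(q)|\le\varepsilon_N,\qquad \sup_x|\mathrm{Gap}(\hat\rho,x)-\mathrm{Gap}(q,x)|\le\varepsilon_N.\tag{12}
$$

*In particular, if a bound $\mathrm{CE}(q)\le\mathcal B(\mathcal D)$ holds with probability at least $1-\xi$, then with probability at least $1-\xi-e^{-N}$,*

$$
\mathrm{CE}(\hat\rho)\le\mathcal B(\mathcal D)+\varepsilon_N.\tag{13}
$$

*In contrast, the ensemble $\rho_{\mathrm{iid}}$ of $N$ independent draws from $q$ satisfies*

$$
\mathbb E\,\mathrm{CE}(\rho_{\mathrm{iid}})-\mathrm{CE}(q)\ge\frac{e^{-4B_1}}{2N}\,\mathbb E_\nu\frac{\operatorname{Var}_q p(x|\theta)}{(\mathbb E_q\,p(x|\theta))^2}.\tag{14}
$$

See Appendix B.6 for the proof.

**Remark 3.** *Eq. (13) transfers any first- or second-order PAC-Bayesian bound to SVGD, with the finite complexity $\mathrm{KL}(q,\pi)$. Whenever the variance term in Eq. (14) is nonzero and $N$ is large, the SVGD ensemble has, with high probability, smaller generalization error than exact independent posterior sampling has on average.*

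## 4 Discussion and Related work

### 4.1 Theoretical analysis of PVI

The closest result is that of Banerjee et al. [2]. They track the entropy of the joint law of the particles, and the term $C/N$ in Eq. (3) comes from the dependence of the velocity field on the particle being moved. The recent discrete-time analysis [27] also has a $1/N$ term. We start from the same link between KSD and volume change. However, we pay for the dependence on the particles only once, through a covering number, and not at every step.

Other work studies noisy SVGD [22], regularized SVGD [14], propagation of chaos uniformly in time [1], and local mean-field convergence on the torus [4].

Errors below the Monte Carlo rate are known for minimizers of kernel discrepancies [25] and for kernel thinning [10]. Stationary configurations integrate certain functions exactly [3, 20]. Theorem 1 differs in that it concerns the actual SVGD iterates from a random start.

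### 4.2 Relation to second-order Jensen inequalities

The works [11, 21] bound the Jensen gap from below by a repulsion term and optimize the resulting objective. We do not claim that SVGD minimizes such an objective. Theorem 5 shows that it recovers almost the whole gap of the posterior, and therefore inherits every lower bound on that gap up to $\varepsilon_N$. Eq. (14) is a direct use of the second-order inequality of Liao and Berg [18].

### 4.3 Sources of the techniques

Several tools in the proofs are classical.

- The covering bound for analytic functions goes back to Kolmogorov and Tikhomirov [15].
- Lemma 2 uses the exponential weights of Combes and Thomas [5].
- Lemma 3 is a discrete form of Young's estimate [26], in the style of Davie [6].
- Theorem 3 is related to Logvinenko–Sereda inequalities [17]. Bounded vanishing order on most wavelength-sized cubes is an idea of Donnelly and Fefferman [8].

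The new steps are the sampling inequality under an entropy condition, the displacement bound, and the induction that links them to Theorem 2.

### 4.4 Scope

The results are asymptotic in $N$ for a fixed posterior. The constants may depend badly on $d$ and $D$, whereas [2] treats $\mathbb R^d$ and general kernels with polynomial dependence on $d$.

The gradient structure provides the positive term in Eq. (24). Unweighted scalar kernels, including the usual Gaussian kernel, lack this structure for general posteriors and are not covered. Finally, we control the best iterate and most iterates, but not the last one.

## 5 Conclusion

For analytic posteriors on the torus and kernels of gradient type, deterministic SVGD keeps its infinite-particle convergence rate for super-polynomially many iterations. Its ensemble then generalizes like exact BMA up to an error smaller than every power of $N$, which independent posterior draws do not achieve. It remains open to treat unweighted scalar kernels and to close the gap between Theorem 1 and Proposition 1.

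# A Further preliminaries

We abbreviate $\kappa_t=\mathrm{KSD}(\rho_t)$, $\phi_t=\phi_{\rho_t}$ and $f_t=f_{\rho_t}$.

## A.1 Standard facts

**(F1)** A periodic function that is holomorphic and bounded by $1$ on $S_s$ has Fourier coefficients of modulus at most $e^{-s|\omega|}$.

**(F2)** (Bernstein) A polynomial $P$ of degree $n$ satisfies $\|\partial^\alpha P\|_\infty\le n^{|\alpha|}\|P\|_\infty$. Hence $|P(x+iy)|\le e^{dn\|y\|_\infty}\|P\|_\infty$.

**(F3)** (Jackson) Every real $\chi\in C^2(\Theta)$ is within $Cn^{-2}\|\nabla^2\chi\|_\infty$, in the uniform norm, of a polynomial of degree $n$.

**(F4)** [7] Let $u=\ln|P|$ for a nonzero entire function $P$ on $\mathbb C^d$. Then $u$ is subharmonic in each variable, so $\mu_j=(\partial_{x_j}^2+\partial_{y_j}^2)u$ is a nonnegative measure. Put $\mu=\sum_j\mu_j$. The mean of $u$ over the sphere of radius $s$ about a point is nondecreasing and convex in $\ln s$. Its one-sided derivatives in $\ln s$ are at most $C_ds^{2-2d}$ times the $\mu$-measure of the closed ball of radius $s$.

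## A.2 The kernels in Table 1

For the scalar kernel,

$$\nabla_{\theta'}K=K\nabla U(\theta')-e^{U(\theta)+U(\theta')}\nabla k(\theta-\theta'),$$

which gives Eq. (6). With $a=e^U$ we have $\mathcal T(a\nabla g)=e^U\Delta g$. Thus $\lambda_\omega m_\omega=-e^{-2h|\omega|}\mathbb E_\rho[e^Ue_{-\omega}]$, and Eq. (4) gives the same field.

For the curl-free kernel, $K=\sum_\omega e^{-2h|\omega|}\omega\omega^\top e_\omega(\theta-\theta')$. Eqs. (1) and (4) both give

$$
\phi_\rho=\sum_\omega e^{-2h|\omega|}\,\omega\, e_\omega\,\mathbb E_\rho\big[(-\omega\cdot\nabla U-i\|\omega\|^2)e_{-\omega}\big].
$$

## A.3 One step of SVGD

Since $|m_\omega|\le C|\omega|^2$, we have $\kappa_t\le C$. By Eq. (5),

$$
|\hat f_t(\omega)|\le\sqrt{\lambda_\omega}\,\kappa_t\le C|\omega|^Ce^{-h|\omega|}\kappa_t.\tag{15}
$$

Hence $\|\phi_t\|+\|D\phi_t\|\le C\kappa_t$ on $S_{\sigma_0}$, where $\sigma_0=\frac12\min(h,s_0)$. The constants in this subsection do not depend on $\eta$ or $G$.

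We always take $N$ so large that $2\sigma\le\sigma_0$. For small $\eta_0$, every step $\mathrm{id}+\eta\phi_t$ then belongs to $\mathcal A$. Let $\Psi_t$ be the composition of the first $t$ steps.

**Lemma 1.** *If $\eta_0$ is small enough, then for all $t$,*

$$
\frac1N\sum_i\ln\det D\Psi_t(\theta_i^0)\ge\frac\eta2\sum_{s<t}\kappa_s^2-(\max U-\min U).
$$

*Proof.* A real matrix $X$ with $\|X\|\le\frac12$ satisfies $\ln\det(I+X)\ge\operatorname{tr}X-d\|X\|^2$. Together with Taylor's formula for $U$, this gives

$$
\ln\det(I+\eta D\phi_s(\theta))-U(\theta+\eta\phi_s(\theta))+U(\theta)\ge\eta\,\mathcal T\phi_s(\theta)-C\eta^2\kappa_s^2.
$$

By Eq. (2), the $\rho_s$-average of the right side is at least $\eta\kappa_s^2/2$. Sum over $s<t$. The terms in $U$ telescope. □

## A.4 Stein test functions

**Lemma 2.** *There is a constant $\gamma>0$ with the following property. For all integers $n,l\ge1$ and every polynomial $g$ of degree $n$, there is a smooth real function $\tilde g$ such that*

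$$
\|\tilde g-(g-\mathbb E_qg)\|_{C^2}\le C(n+l)^Ce^{-\gamma l}\|g\|_\infty,
$$

$$
|\mathbb E_\rho\tilde g|\le C(n+l)^Ce^{h(n+l)}\,\mathrm{KSD}(\rho)\,\|g\|_\infty\quad\text{for every probability measure }\rho.
$$

*Proof.* Put $\beta=qa$ and $F=q(g-\mathbb E_qg)$. Since $F$ has integral zero, the Lax–Milgram theorem gives a real mean-zero $v\in H^1(\Theta)$ with $\operatorname{div}(\beta\nabla v)=F$. Equivalently, $\mathcal T(a\nabla v)=g-\mathbb E_qg$.

For $R>0$, let $V$ be the Fourier multiplier with symbol $\exp(\gamma\min\{(|\omega|-n)_+,R\})$. The logarithm of this symbol is $\gamma$-Lipschitz. By (F1), for a small constant $\gamma$,

$$
\|V\beta V^{-1}-\beta\|_{L^2\to L^2}\le\sum_\omega|\hat\beta(\omega)|(e^{\gamma|\omega|}-1)\le\tfrac12\min\beta .
$$

In the same way, $\|VqV^{-1}\|_{L^2\to L^2}\le C$. Since $V$ fixes $g-\mathbb E_qg$, this gives $\|VF\|_2\le C\|g\|_\infty$.

Test the equation with $V^2v$ and use the Poincaré inequality:

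$$
\tfrac12\min\beta\,\|V\nabla v\|_2^2\le\langle V\beta V^{-1}V\nabla v,V\nabla v\rangle=-\langle VF,Vv\rangle\le\|VF\|_2\|V\nabla v\|_2.
$$

Letting $R\to\infty$ yields $|\hat v(\omega)|\le Ce^{-\gamma(|\omega|-n)_+}\|g\|_\infty$.

Let $v_0$ be the part of $v$ with frequencies $|\omega|\le n+l$, and set $\tilde g=\mathcal T(a\nabla v_0)$. The first claim follows by summing the Fourier tail of $v$. For the second, write

$$\mathbb E_\rho\tilde g=\sum_{0<|\omega|\le n+l}\hat v(\omega)\overline{m_\omega(\rho)},$$

and apply the Cauchy–Schwarz inequality with Eq. (5). □

Taking $l=n$ shows that every polynomial $g$ of degree $n$ satisfies

$$
|\mathbb E_\rho g-\mathbb E_qg|\le C\big(e^{-\gamma n/2}+e^{3hn}\,\mathrm{KSD}(\rho)\big)\|g\|_\infty.\tag{16}
$$

Now let $g$ be real on $\Theta$, and holomorphic and bounded by $1$ on $S_{s_0}$. Truncate its Fourier series at degree $\lfloor\ln(1/\mathrm{KSD}(\rho))/(6h)\rfloor$. Then (F1) and Eq. (16) give

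$$
|\mathbb E_\rho g-\mathbb E_qg|\le C\,\mathrm{KSD}(\rho)^{c}.\tag{17}
$$

If this degree is less than one, Eq. (17) holds trivially.

# B Proofs of Section 3

## B.1 Proof of Theorem 2

**A net.** Put $\delta=e^{-2M}N^{-2}$, and note that $\sigma^{-1}\le(\ln N)^2$. By (F1), a map in $\mathcal A$ is determined up to $\delta/4$ in $C^1(\Theta)$ by its Fourier coefficients with

$$|\omega|\le n_1:=C\sigma^{-1}\ln(1/(\sigma\delta)).$$

Round these coefficients to precision $\delta/(Cn_1^{d+1})$, and choose one member of $\mathcal A$ for each pattern that occurs. This gives a $\delta$-net $\mathcal A'\subset\mathcal A$ in $C^1$ with

$$\ln\#\mathcal A'\le Cn_1^d\ln(n_1/\delta)\le C(\ln N)^{2d}M^{d+1}.$$

For large $N$, there are therefore at most $e^N$ compositions of $M$ members of $\mathcal A'$.

Given $\Psi$, pad it with identity maps to length $M$. Replace each factor by its approximation in $\mathcal A'$, and call the result $\Psi'$. The factors are $\frac32$-Lipschitz, so all partial compositions differ by at most $2e^M\delta\le1/N$.

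The second derivatives of the factors are at most $C\sigma^{-2}$, and $X\mapsto\ln\det(I+X)$ is $2d$-Lipschitz on $\|X\|\le\frac12$. The chain rule gives

$$
\|\ln\det D\Psi-\ln\det D\Psi'\|_\infty\le CM\sigma^{-2}e^M\delta\le1.
$$

**A union bound.** Divide $\Theta$ into $\lfloor N^{1/d}\rfloor^d\le N$ equal cubes. Fix $\Psi'$ and a nonempty union $E$ of these cubes. Assumption 2 and a change of variables give

$$
\mathbb E\prod_{i=1}^N\Big[\det D\Psi'(\theta_i^0)\Big(1+\frac{\mathbf 1_E(\Psi'(\theta_i^0))}{|E|}\Big)\Big]\le(2G)^N.
$$

There are at most $(2e)^N$ pairs $(\Psi',E)$. By Markov's inequality, with probability at least $1-e^{-N}$ all these products are at most $(4e^2G)^N$.

Given $Z$, let $E$ be the union of the cubes that meet $Z+[-1/N,1/N]^d$. Then $E\subset Z^+$, and $\Psi(\theta_i^0)\in Z$ implies $\Psi'(\theta_i^0)\in E$. Taking logarithms bounds the left side of Eq. (9) by $\ln(4e^2G)+1\le\ln G+5$. □

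## B.2 Proof of Theorem 3

In this proof, $x$ and $y$ denote real and imaginary parts, and $Q(x,s)=x+[-s,s]^d$. Put $r=n^{-1/(d+1)}$, so that

$$L=nr=r^{-d}.$$

Normalize $\|P\|_\infty=|P(x_0)|=1$, and let $u=\ln|P|$. By (F2), $u(x+iy)\le dn\|y\|_\infty$. We take $n_0$ large whenever needed.

**Step 1: the particles are evenly distributed.** Apply Eq. (16) with degree $n'=\lfloor n/12\rfloor$. Since $\mathrm{KSD}(\rho)\le e^{-hn/2}$, polynomials $g$ of this degree are integrated with error at most $Ce^{-cn}\|g\|_\infty$.

Take for $g$ the product of Fejér kernels of order $\lfloor n'/d\rfloor$ centered at $x$. It is nonnegative, has integral one, is at most $Cn^d$, and is at least $cn^d$ on $Q(x,1/n)$. Hence

$$
\rho(Q(x,1/n))\le Cn^{-d}\quad\text{for every }x.\tag{18}
$$

Next take a smooth function $0\le\chi\le1$ that is supported in $Q(x_0,r)$, equals one on $Q(x_0,r/2)$, and has $\|\nabla^2\chi\|_\infty\le Cr^{-2}$. By (F3) it is within $CL^{-2}$ of a polynomial of degree $n'$. Therefore

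$$
\rho(Q(x_0,r))\ge cr^d-CL^{-2}-Ce^{-cn}\ge c'r^d.\tag{19}
$$

**Step 2: a local integral bound.** We claim that

$$
\int_{Q(x_0,3r)}|u(x+iy)|\,dx\le CLr^d\qquad\text{whenever }\|y\|_\infty\le2r.\tag{20}
$$

On the complex ball of radius $5\sqrt d\,r$ about $x_0$ we have $u\le CL$, and the mean of $u$ is at least $u(x_0)=0$. Thus the mean of $|u|$ on this ball is at most $CL$. The set

$$\{z:\operatorname{Re}z\in Q(x_0,r),\ \operatorname{Im}z\in[3r,4r]^d\}$$

occupies a fixed fraction of the ball. It therefore contains a point $z^*$ with $u(z^*)\ge-CL$.

The function $e^{in\sum_jz_j}P(z)$ is an algebraic polynomial in the variables $\zeta_j=e^{iz_j}$. Apply the Poisson inequality in each variable to the logarithm of its modulus, on the polydisc $|\zeta_j|\le e^{-y_j}$. This gives

$$
u(z^*)\le CL+\int_\Theta\Pi(x)\,u(x+iy)\,dx,
$$

where $\Pi$ is a product of Poisson kernels with integral one.

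Since $\operatorname{Im}z_j^*-y_j\in[r,6r]$, we have $\Pi\ge cr^{-d}$ on $Q(x_0,3r)$. The function $2dL-u(\cdot+iy)$ is nonnegative, and its integral against $\Pi$ is at most $CL$. This proves Eq. (20).

**Step 3: many particles have few zeros nearby.** Let

$$\Sigma=\{x+iy:x\in Q(x_0,2r),\ \|y\|_\infty\le1/n\}.$$

By Eq. (20), $\int_\Sigma|u|\le CLr^dn^{-d}$.

For each $j$, choose a nonnegative smooth product cutoff that equals one on $\Sigma$ and is supported where

$$x\in Q(x_0,3r),\qquad |y_j|\le2r,\qquad |y_{j'}|\le2/n\quad(j'\ne j).$$

It can be chosen with second derivatives in $x_j$ and $y_j$ at most $Cr^{-2}$. Test the measure $\mu_j$ of (F4) against this cutoff and use Eq. (20). Summing over $j$ gives

$$
\mu(\Sigma)\le Cr^{-2}\cdot Lr^d\cdot rn^{1-d}=Cr^dn^{2-d}.
$$

For $x\in Q(x_0,r)$, let $\mathbb B_x\subset\Sigma$ be the closed complex ball of radius $1/n$ about $x$. Let $A_1(x)$ be the mean of $|u|$ on $\mathbb B_x$, and let $A_2(x)=n^{2d-2}\mu(\mathbb B_x)$.

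By Eq. (18), every $z$ satisfies $\rho\{x:z\in\mathbb B_x\}\le Cn^{-d}$. Fubini's theorem gives

$$
\int_{Q(x_0,r)}A_1\,d\rho\le CLr^d,\qquad\int_{Q(x_0,r)}A_2\,d\rho\le Cr^d.
$$

By Eq. (19) and Markov's inequality, there is a set $Y$ of particle positions with $\rho(Y)\ge c/L$ on which $A_1\le CL$ and $A_2\le C$.

**Step 4: a derivative of bounded order is not too small.** Fix $x\in Y$. The spherical mean of $u$ about $x$ at radius $1/n$ is at least its mean on $\mathbb B_x$, and hence at least $-A_1(x)$. By (F4), the spherical mean at radius $e^{-L}/n$ is at least

$$-A_1(x)-C_dA_2(x)L\ge-bL$$

for a constant integer $b\ge1$. Thus $|P(z)|\ge e^{-bL}$ at some $z$ with $\|z-x\|=e^{-L}/n$.

Put $p_\alpha=n^{-|\alpha|}|\partial^\alpha P|$. By (F2), $p_\alpha\le1$ on $\Theta$. The Taylor series at $x$ gives

$$
e^{-bL}\le\sum_\alpha\frac{p_\alpha(x)e^{-L|\alpha|}}{\alpha!}\le e^d\Big(\max_{|\alpha|\le b}p_\alpha(x)+e^{-(b+1)L}\Big).
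$$

For large $n$ it follows that

$$
\max_{|\alpha|\le b}p_\alpha(x)\ge2\epsilon_1,\qquad\epsilon_1:=e^{-(b+1)L}.
$$

**Step 5: use of the spread condition.** Let $\Lambda=C_3L$ for a constant $C_3\ge1$ chosen below. Put

$$\epsilon_2=\epsilon_1e^{-b\Lambda},\qquad Z=\{x\in Y:|P(x)|<\epsilon_2/2\}.$$

We show that $\rho(Z)\le\rho(Y)/2$. We may assume that $Z$ is nonempty.

Each $p_\alpha$ is $dn$-Lipschitz in the maximum norm. Once $C_3$ is fixed, a small enough $c_1$ ensures $dn\delta_N\le\epsilon_2/2$. Every point of $Z^+$ then satisfies

$$p_0<\epsilon_2,\qquad\max_{|\alpha|\le b}p_\alpha\ge\epsilon_1.$$

Pass from $0$ to the maximizing multi-index one derivative at a time. At some stage $p_\alpha$ must increase by a factor greater than $e^\Lambda$. So at every point of $Z^+$ there are a derivative $R=\partial^\alpha P$ with $|\alpha|<b$ and a coordinate $j$ such that

$$
|\partial_jR|>ne^{\Lambda}|R|.\tag{21}
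$$

Restrict $R$ to a line in direction $j$. If it vanishes identically, Eq. (21) fails on that line. Otherwise it is $e^{-int}$ times an algebraic polynomial in $e^{it}$ with at most $2n$ roots $\zeta$, and

$$|R'/R|\le n+\sum_\zeta|e^{it}-\zeta|^{-1}.$$

Eq. (21) therefore forces $e^{it}$ to lie within $4e^{-\Lambda}$ of a root. By Fubini's theorem and a sum over the boundedly many pairs $(\alpha,j)$,

$$|Z^+|\le Cne^{-\Lambda}\le e^{-\Lambda/2}.$$

Since $\rho$ is spread, $\rho(Z)\le2H/(C_3L)$. For a large constant $C_3$, this is at most $\rho(Y)/2$. We conclude that

$$\mathbb E_\rho P^2\ge\rho(Y)\,\epsilon_2^2/8\ge e^{-C_1L}.\qquad\square$$

## B.3 Proof of Theorem 4

Write $T=T_N$. Write $\Phi_{s,t}$ and $W_{s,t}$ for the quantities attached to the interval $\{s,\dots,t-1\}$. For large $N$ we have $\Gamma\ge\lceil\log_2T\rceil$ and $\Gamma\ge4/\sigma$.

**Lemma 3.** *Let $I=\{t_0,\dots,t_1-1\}$ have length at most $T$ and satisfy $W(I)\le\Gamma^{-4}$. Suppose that Eq. (11) holds for $I$ and all its subintervals. Let $z_{t_0}\in S_\sigma$ and $z_{t+1}=z_t+\eta\phi_t(z_t)$. Then the trajectory stays in $S_{2\sigma}$, and for $t_0\le s<t\le t_1$,*

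$$
\|z_t-z_s-\Phi_{s,t}(z_s)\|\le\Gamma^2W_{s,t}\lceil\log_2(t-s)\rceil,\qquad\|z_t-z_s\|\le2\Gamma\sqrt{W_{s,t}}.\tag{22}
$$

*Proof.* Suppose that the trajectory lies in $S_{2\sigma}$ at all times before some $t^*\le t_1$. We prove Eq. (22) for $t\le t^*$ by induction on $t-s$.

Put $E_{s,t}=z_t-z_s-\Phi_{s,t}(z_s)$. It vanishes when $t-s=1$. Otherwise, let $m=\lfloor(s+t)/2\rfloor$. Then

$$
E_{s,t}=E_{s,m}+E_{m,t}+\Phi_{m,t}(z_m)-\Phi_{m,t}(z_s).
$$

The last difference has norm at most $2\Gamma^2\sqrt{W_{s,m}W_{m,t}}\le\Gamma^2W_{s,t}$. This proves the first bound.

The second bound follows from the first and Eq. (11), because $\Gamma\sqrt{W_{s,t}}\,\lceil\log_2T\rceil\le1$.

Finally, $\|z_{t^*}-z_{t_0}\|\le2/\Gamma\le\sigma$, so $z_{t^*}\in S_{2\sigma}$. Induction on $t^*$ completes the proof. □

We now prove Eq. (11) by induction on the length of $J$. Assume that it holds for all proper subintervals of $J$, and write $W=W(J)$. The constants $C$ below do not depend on $C_2$ or $c_0$.

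**Step 1: two iterates with small KSD.** Let $s<t$ belong to $J$ and let $1\le\tau\le T$. Suppose that

$$t-s\le3\tau,\qquad \kappa_s^2\le W/\tau,\qquad\kappa_t^2\le W/\tau.$$

We claim that

$$
\|\Phi_{s,t}\|_\sigma\le\exp\big(C(\ln T)^{d/(d+1)}\big)\sqrt W.\tag{23}
$$

Put $n=\lceil\ln\tau/(2h)\rceil$ and $L=n^{d/(d+1)}$. The Cauchy–Schwarz inequality gives $\sum_{s\le j<t}\kappa_j\le\sqrt{3\tau W}$. If $n$ is bounded by a constant, then so is $\tau$, and Eq. (23) follows from Appendix A.3. We may therefore assume that $n$ is large.

Write $\eta\sum_{s\le j<t}f_j=g+g_>$, where $g$ contains the frequencies $|\omega|\le n$. Then $\Phi_{s,t}=a\nabla g+a\nabla g_>$. Since $\sigma n\le C$ and $e^{-hn}\le\tau^{-1/2}$, Eq. (15) gives

$$
\|a\nabla g_>\|_\sigma\le Cn^C\sqrt W.
$$

Summing over the frequencies of $g$ also gives $\|a\nabla g\|_\sigma\le Cn^C\|g\|_\infty$. It remains to bound $\|g\|_\infty$.

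The ensemble $\rho_s$ is spread, and $\kappa_s\le\tau^{-1/2}\le e^{-hn/2}$. For small $c_0$ and large $N$, we also have $L\le c_1\ln N$. Thus Theorem 3 applies to each $\partial_jg$. Since $g$ has mean zero, $\|g\|_\infty\le\pi d\max_j\|\partial_jg\|_\infty$. Hence

$$
\mathbb E_{\rho_s}\big[a\|\nabla g\|^2\big]\ge ce^{-C_1L}\|g\|_\infty^2 .
$$

Take $\tilde g$ from Lemma 2 with $l=\lceil C_4L\rceil$, where $C_4$ is a large constant. For large $n$ we have $l\le n$, so $\|\tilde g\|_{C^2}\le Cn^C\|g\|_\infty$. Then

$$
\begin{aligned}
\mathbb E_{\rho_s}[\nabla\tilde g\cdot\Phi_{s,t}]
&=\mathbb E_{\rho_s}\big[a\|\nabla g\|^2\big]+\mathbb E_{\rho_s}[(\nabla\tilde g-\nabla g)\cdot a\nabla g]+\mathbb E_{\rho_s}[\nabla\tilde g\cdot a\nabla g_>]\\
&\ge\tfrac c2e^{-C_1L}\|g\|_\infty^2-Cn^C\sqrt W\,\|g\|_\infty .
\end{aligned}\tag{24}
$$

Here the middle term is at most $Cn^Ce^{-\gamma l}\|g\|_\infty^2$ in modulus, and is absorbed by the choice of $C_4$.

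We next bound the left side of Eq. (24) from above. The interval $\{s,\dots,t-1\}$ is a proper subinterval of $J$, so Lemma 3 applies to every particle. Taylor's formula gives

$$
\big|\mathbb E_{\rho_t}\tilde g-\mathbb E_{\rho_s}\tilde g-\mathbb E_{\rho_s}[\nabla\tilde g\cdot\Phi_{s,t}]\big|\le Cn^C\,\Gamma^2W\ln T\,\|g\|_\infty.
$$

Since $e^{hn}\le e^h\sqrt\tau$ and $\kappa_s,\kappa_t\le\sqrt{W/\tau}$, Lemma 2 gives

$$
|\mathbb E_{\rho_s}\tilde g|+|\mathbb E_{\rho_t}\tilde g|\le e^{CL}\sqrt W\,\|g\|_\infty.
$$

Combine these two bounds with Eq. (24), and use $\Gamma^2W\le\sqrt W$. The result is

$$\|g\|_\infty\le e^{CL}(\ln T)\sqrt W.$$

Since $n\le C\ln T$, this proves Eq. (23).

**Step 2: arbitrary endpoints.** For $t\in J$ and $j\ge0$, let $t^{(j)}$ be the first minimizer of $\kappa$ on $J\cap[t-2^j,t+2^j]$. Put $j^*=\lceil\log_2\#J\rceil$.

For $j<j^*$ this window contains at least $2^j$ indices. Therefore

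$$
\kappa_{t^{(j+1)}}^2\le\kappa_{t^{(j)}}^2\le W/2^j,\qquad|t^{(j+1)}-t^{(j)}|\le3\cdot2^j.
$$

So Step 1, with $\tau=2^j$, applies to any two distinct consecutive members of this chain. Moreover, $|t^{(0)}-t|\le1$, and $t^{(j^*)}$ does not depend on $t$.

Use the chains that start from the first and the last index of $J$. They express $\Phi_J$ as a signed sum of at most $2j^*$ terms covered by Eq. (23) and at most three single steps. Each single step has norm at most $C\sqrt W$. This proves Eq. (11) for a large enough constant $C_2$, and completes the induction.

**Step 3: the composed map.** Lemma 3 now applies to $J$ itself. The composition of its steps is $\mathrm{id}+v$, where $v$ is periodic, real on $\mathbb R^d$, and holomorphic on $S_\sigma$ with $\|v\|\le2/\Gamma$. Cauchy's estimate gives $\|Dv\|\le2/(\Gamma\sigma)\le\frac12$ on $\mathbb R^d$. Hence the composition belongs to $\mathcal A$. □

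## B.4 Proofs of Theorem 1 and Corollary 1

Choose $c_0$ so small that Theorem 4 applies and

$$4C_2\,c_0^{d/(d+1)}\le\frac1{d+4}.$$

Then $\Gamma^4\le N^{1/(d+4)}$. Work on the event of Theorem 2. We prove by induction on $t\le T_N$ that

$$
\frac\eta2\sum_{s<t}\kappa_s^2+\rho_t(Z)\ln\frac1{|Z^+|}\le H\qquad\text{for every finite nonempty }Z.\tag{25}
$$

By Lemma 1 and Theorem 2, Eq. (25) holds whenever $\Psi_t$ is a composition of at most $M$ maps in $\mathcal A$. In particular, it holds for $t=0$.

Suppose that it holds at all times before $t$. Both terms in Eq. (25) are nonnegative. Hence $\rho_0,\dots,\rho_{t-1}$ are spread. Since $\kappa_{t-1}\le C$, we also have

$$\sum_{s<t}\kappa_s^2\le 2H/\eta+C.$$

Scan the steps $0,\dots,t-1$ in order, and close a group as soon as its sum of $\kappa_s^2$ exceeds $\Gamma^{-4}$. There are at most $(2H/\eta+C)\Gamma^4$ closed groups. Each consists of a possibly empty interval with $W\le\Gamma^{-4}$, followed by one step. The remaining steps form one more interval with $W\le\Gamma^{-4}$.

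By Theorem 4, each of these intervals composes to a map in $\mathcal A$. By Appendix A.3, each single step is in $\mathcal A$. Thus, for large $N$, the number of factors needed for $\Psi_t$ is at most

$$
2(2H/\eta+C)N^{1/(d+4)}+1\le M.
$$

This proves Eq. (25) at time $t$. Taking $t=T_N$ proves Theorem 1.

For Corollary 1, the condition on $N$ ensures that $T_N\ge\lceil2H/(\eta\varepsilon^2)\rceil$. The claim follows from Eq. (8). □

## B.5 Proof of Proposition 1

Let $n=d\lceil N^{1/d}\rceil$. The polynomials of degree $n$ form a space of dimension greater than $N$. Hence a nonzero one, say $g$, vanishes on the support of $\rho$.

We have $\mathbb E_\rho g^2=0$. The Cauchy–Schwarz inequality for the Fourier series of $g$ gives $\mathbb E_qg^2\ge cn^{-d}\|g\|_\infty^2$. Applying Eq. (16) to $g^2$ yields

$$cn^{-d}\le C\big(e^{-\gamma n}+e^{6hn}\,\mathrm{KSD}(\rho)\big).$$

For large $N$, it follows that $\mathrm{KSD}(\rho)\ge e^{-7hn}$. □

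## B.6 Proof of Theorem 5

By Theorem 1, $\mathrm{KSD}(\hat\rho)^2\le2H/(\eta T_N)$ with probability at least $1-e^{-N}$. The constants are uniform over datasets of size $D$.

Put $g_x(\theta)=p(x|\theta)/\mathbb E_q\,p(x|\cdot)$. By Assumption 3, $|g_x|\le e^{2B_1}$ on $S_{s_0}$ and $g_x\ge e^{-2B_1}$ on $\Theta$. Apply Eq. (17) to $g_x$ and to $\ln p(x|\cdot)-\ln p(x|0)$. Uniformly in $x$, this gives

$$
|\ln\mathbb E_{\hat\rho}\,g_x|+\big|\mathbb E_{\hat\rho}\ln p(x|\theta)-\mathbb E_q\ln p(x|\theta)\big|\le CT_N^{-c}.
$$

This proves Eq. (12) after adjusting $c$. A union bound gives Eq. (13).

For Eq. (14), let $X=\mathbb E_{\rho_{\mathrm{iid}}}g_x$. Then $X\in(0,e^{2B_1}]$, its mean is $1$, and its variance is $\operatorname{Var}_q(g_x)/N$. Taylor's formula gives

$$-\ln X\ge-(X-1)+\tfrac12e^{-4B_1}(X-1)^2.$$

Taking expectations over the particles and over $x\sim\nu$ proves Eq. (14). □
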